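\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\underline{\alpha}}
\newcommand{\au}{\overline{\alpha}}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{On estimation of the tail index\\ from confidential blocks of data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An i.i.d.\ sample from a second-order Pareto distribution of unknown scale is
divided among $n$ holders, $m$ observations each, who may publish only
$\eps$-differentially private messages, $\eps\le1$. For $m\ge2$ we find, up to
constant factors, the best rate in probability for estimating the tail index,
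with the second-order parameter known or unknown. If single observations are
protected, adaptation to this parameter has a doubly logarithmic cost. If whole
blocks are protected (here we assume $\ln m\le\eps\sqrt n$), the same holds for
short blocks. For long blocks the cost is $L\ln_tL$, where $L=\ln(nm^2\eps^2)$,
$t$ is the number of rounds of communication and $\ln_t$ is the $t$ times
iterated logarithm. For $m=1$ no private estimator is uniformly consistent when
the scale is unrestricted.
\end{abstract}

\section{Introduction}

Incomes, insurance claims and operational losses are standard examples of
heavy-tailed data. They are also data which the owner is often not allowed to
disclose. Let $X_1,\dots,X_N$ be positive independent identically distributed
(i.i.d.) random variables whose distribution function (d.f.) satisfies
\[
1-F(x)=(x/s)^{-\alpha}+O(x^{-\beta}),\qquad x\to\infty,
\]
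with $s>0$ and $0<\alpha<\beta$. Put $\gamma=1/\alpha$ and
$\zeta=(\beta-\alpha)/\alpha$. The information about the tail index $\alpha$ is
carried by the largest observations, which are also the easiest to attribute to
an individual. For example, if $M^{(1)}\ge M^{(2)}\ge\cdots$ are the ordered
values of a sample, the estimator of $\gamma$ due to \textsc{Hill} (1975) is
\begin{equation}\label{hill}
H_k=\frac1k\sum_{l=1}^k\ln\frac{M^{(l)}}{M^{(k+1)}} .
\end{equation}

The DPR estimator of \textsc{Davydov} et al (2000) and \textsc{Paulauskas}
(2003) does not need the pooled sample. The observations are divided into blocks
$V_1,\dots,V_n$ of length $m$, so that $N=nm$. Each block supplies its ratio
$\kappa=M^{(2)}/M^{(1)}$, and the mean $\hat p$ of these ratios estimates
$p=\alpha/(1+\alpha)$. \textsc{Qi} (2010) averages the statistics (\ref{hill})
of the blocks instead. \textsc{Paulauskas} and \textsc{Vai\v ciulis} (2011)
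found the exact asymptotic bias of $\hat p$ and the best block length, which is
of order $N^{1/(1+2\zeta)}$. In their comparison the Hill estimator beats
$\hat p$, but they pointed out that $\hat p$ remains usable when the data come in
blocks about which little can be learned. This raises a question which no
comparison of particular estimators can settle: if the blocks cannot be pooled,
what should each of them disclose, and what accuracy is possible? We answer it
when the restriction is differential privacy, in the sense of \textsc{Dwork} et
al (2006).

Fix $0<\al<\au<\infty$ and $A>0$. Let $\mathcal F(\zeta)$ consist of the d.f.'s
on $(0,\infty)$ such that, for some $\alpha\in[\al,\au]$ and some $s>0$,
\begin{equation}\label{class}
\big|1-F(su^{-1/\alpha})-u\big|\le Au^{1+\zeta},\qquad 0<u\le 1/2 .
\end{equation}
Nothing is assumed about the scale $s$ or the lower part of the distribution.
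Thus the class is scale invariant, like the estimators above.

The block $V_i$ belongs to the $i$th holder. A \emph{protocol} runs in $t$
rounds, where $t=\infty$ means that any finite number of rounds is allowed. In
each round the holders independently publish random messages. The density of the
message of holder $i$, with respect to a measure not depending on the data, may
depend on $V_i$, on the messages of earlier rounds, and on public random
variables independent of the sample. For a transcript $\omega$ of the first
several rounds, let $p_i(\omega,V_i)$ be the product of the densities of her
messages. The privacy requirement is
\begin{equation}\label{dp}
p_i(\omega,V)\le e^{\eps}p_i(\omega,V')\qquad\mbox{for all } i,\ \omega .
\end{equation}
The protocol is \emph{record-private} if (\ref{dp}) holds whenever $V$ and $V'$
differ in one observation, as when an insurer protects each client. It is
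\emph{block-private} if (\ref{dp}) holds for all $V,V'$, as when a firm protects
its whole history of losses. Record privacy with $n=1$ is the usual central
model. For $m=1$ both notions give the usual local model. An estimator is any
function of the messages and the public variables.

Let $Z\subset(0,\infty)$ be a point ($\zeta$ is known) or a compact interval of
positive length ($\zeta$ is unknown). For a given type of protocols and a
positive function $\psi$ on $Z$, put
\[
\mathcal R(\psi)=\inf\ \sup_{\zeta\in Z}\ \sup_{F\in\mathcal F(\zeta)}
\Prob_F\big(|\hat\alpha-\alpha|>\psi(\zeta)\big),
\]
the infimum being over protocols and estimators. We call $\psi$ the \emph{optimal
rate} if $\mathcal R(c\psi)\ge1/3$ for some $c>0$, and for every $\delta>0$ there
is $C$ with $\mathcal R(C\psi)\le\delta$. Here and below, constants and the
meaning of ``sufficiently large'' depend only on $\al,\au,A,Z,\delta$, and never
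on $n,m,\eps,t$.

Without privacy the best rate is $N^{-\zeta/(1+2\zeta)}$ for known $\zeta$
(\textsc{Hall} and \textsc{Welsh} (1984)). For unknown $\zeta$ one has to replace
$N$ by $N/\ln\ln N$ (\textsc{Carpentier} and \textsc{Kim} (2015)). The closest
result under privacy is that of \textsc{McMillan} et al (2022, Section 5.1), who
estimate a tail exponent over a given class in the central model, instance
optimally up to a logarithmic factor. The exact Pareto law is treated by
\textsc{Mahpud} and \textsc{Sheffet} (2025), and inference from privately
perturbed tail observations in the preprint arXiv:2512.08258. \textsc{Rohde} and
\textsc{Steinberger} (2020) relate locally private rates for general functionals
to a modulus in total variation. Record privacy with several holders is studied
for regression and density estimation by \textsc{Cai} et al (2024, 2025). Block
privacy, also called user-level local privacy, is studied for discrete
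distributions, means and densities by \textsc{Acharya}, \textsc{Liu} and
\textsc{Sun} (2023) and \textsc{Kent} et al (2024).

To state the results, let
\[
\nu=n\eps^2,\qquad T=\nu m^2,\qquad L=\ln T,
\]
and put $\ln_1x=\max(1,\ln x)$, $\ln_{t+1}x=\ln_1(\ln_tx)$, $\ln_\infty x=1$.
Set
\[
\begin{array}{lll}
\ell=1, & \lambda=1 & \mbox{if $Z$ is a point},\\
\ell=\ln L, & \lambda=L\ln_tL\quad & \mbox{if $Z$ is an interval}.
\end{array}
\]

\begin{teo}\label{thm1}
Let $n\ge1$, $m\ge2$, $0<\eps\le1$, $1\le t\le\infty$, and let $T$ be
sufficiently large. The optimal rate for record-private protocols with $t$ rounds
is
\begin{equation}\label{rate1}
\max\bigg\{\Big(\frac{\max(\sqrt{n\ell},\ell)}{N\eps}\Big)^{\zeta/(1+\zeta)},\
\Big(\frac{\ell}{N}\Big)^{\zeta/(1+2\zeta)}\bigg\}.
\end{equation}
\end{teo}

This rate has the form which \textsc{Cai} et al (2024, 2025) obtain for the value
of a function at a point, where adaptation under quadratic loss costs a single
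logarithm. It does not depend on the number of rounds. Our main result shows that
protection of whole blocks leads to a different picture.

\begin{teo}\label{thm2}
Let $m\ge2$, $0<\eps\le1$, $1\le t\le\infty$, $\ln m\le\sqrt\nu$, and let $\nu$
be sufficiently large. The optimal rate for block-private protocols with $t$
rounds is
\begin{equation}\label{rate2}
\max\bigg\{\Big(\frac{\ell}{\nu m^2}\Big)^{\zeta/(2+2\zeta)},\
\Big(\frac{\lambda}{\nu m}\Big)^{\zeta/(1+2\zeta)}\bigg\}.
\end{equation}
It is attained by a protocol in which every holder publishes at most one bit.
\end{teo}

For known $\zeta$ the two terms in (\ref{rate2}) meet at $m=\nu^{1/(2\zeta)}$.
For fixed $\eps$ this is the order $N^{1/(1+2\zeta)}$ of the best DPR block
length, and from this length on privacy does not affect the rate. For unknown
$\zeta$, however, it is just the long blocks that make adaptation expensive. Its
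cost rises from $\ln L$ to $L\ln L$ for one round. Each further round adds one
iteration to the last logarithm, and no amount of interaction brings the cost
below the order $L$. Since $Z$ is arbitrary, the rate cannot be improved
uniformly on any interval of values of $\zeta$, however short.

The condition $m\ge2$, which is also what the ratio $\kappa$ requires, cannot be
dropped.

\begin{teo}\label{thm3}
Let $m=1$. For all $n$, $\eps<\infty$, $\zeta>0$, and every private protocol and
estimator,
\begin{equation}\label{imposs}
\sup_{F\in\mathcal F(\zeta)}
\Prob_F\big(|\hat\alpha-\alpha|\ge(\au-\al)/2\big)\ge1/2 .
\end{equation}
If the classes are restricted to $s\in[1,2]$, then for $\eps\le1$, sufficiently
large $\nu$ and every $t$ the optimal rate is $(\ell/\nu)^{\zeta/(2+2\zeta)}$.
\end{teo}

\begin{remark}
The proofs borrow several devices. These are randomized response
(\textsc{Warner} (1965)), one-bit histograms (\textsc{Bassily} and
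\textsc{Smith} (2015)), adaptation by intersecting confidence sets
(\textsc{Lepski} (1990), \textsc{Goldenshluger} and \textsc{Nemirovski} (1997)),
and recovery of a phase from its dyadic multiples (\textsc{Kitaev} (1995)).
Iterated logarithms as the cost of few rounds, and elimination with a tower of
sample sizes, appear in the search for the most biased coin (\textsc{Agarwal} et
al (2017)). Lemma \ref{info} adapts arguments of \textsc{Duchi} et al (2018),
\textsc{Karwa} and \textsc{Vadhan} (2018), \textsc{Joseph} et al (2019) and
\textsc{Acharya}, \textsc{Canonne} et al (2023). The alternatives in the lower
bounds are of the type used by Hall and Welsh and by Carpentier and Kim. The
proof of (\ref{imposs}) rests on the double limit argument of
\textsc{Grothendieck} (1952).
\end{remark}

The theorems are proved in Section 2. In Section 3 we compare private versions of
the DPR estimator with the optimal rates.

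\section{Proof of Theorems \ref{thm1}--\ref{thm3}}

The letters $c,C$ denote positive constants which may change from line to line.
The symbol $o(1)$ refers to $T\to\infty$ in Theorem \ref{thm1} and to
$\nu\to\infty$ in Theorem \ref{thm2}, uniformly in the other parameters. We shall
use that $N\ge N\eps/\sqrt n=\sqrt T$, and that $L\le3\sqrt\nu$ in Theorem
\ref{thm2}. In the upper bounds we take $\delta<1$, and it is enough to bound the
probability of failure by a fixed multiple of $\delta$. Where a rule below is
undefined, the estimate is set to $\al$.

All our block-private messages have the following form. A holder computes a number
$w\in[-1,1]$ from her block and publishes $Y=\pm1$ with
\begin{equation}\label{rr}
\Prob(Y=1\mid w)=\big(1+w\tanh(\eps/2)\big)/2 .
\end{equation}
This satisfies (\ref{dp}). By Hoeffding's inequality, $n'$ such bits estimate
$\E w$ with error at most $C\sqrt{x/(n'\eps^2)}$, with probability at least
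$1-2e^{-x}$. Suppose that the block also determines a label $\Xi$ in a finite
set. Give each holder her own independent public random signs $\xi(l)$, one for
each label $l$, and apply (\ref{rr}) to $w\xi(\Xi)$. Then $Y\xi(l)/\tanh(\eps/2)$
has mean $\E w\one\{\Xi=l\}$. So the same bits estimate this mean, with the same
guarantee, for any given $l$.

We first construct an estimator which uses only rare observations. With a
sufficiently large constant $C_1\ge1$, put
\[
\begin{array}{llll}
\bar m=1, & \sigma=C_1(\sqrt{n\ell}+\ell)/(N\eps), & \sigma'=C_1\sqrt{\ell/N}
& \mbox{ in Theorem \ref{thm1}},\\[2pt]
\bar m=m, & \sigma=C_1\sqrt{\ell/\nu}, & \sigma'=0 & \mbox{ in Theorem \ref{thm2}},
\end{array}
\]
and
\[
\psi_0=\sigma+\sigma'+(\sigma/\bar m)^{\zeta/(1+\zeta)}
+(\sigma'^2/\bar m)^{\zeta/(1+2\zeta)} .
\]
In both settings $\bar m/\sigma\le\sqrt T$ and $\psi_0\ln L=o(1)$.

\begin{lem}\label{pilot}
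In each setting there are a private one-round protocol and an estimator
$\tilde\alpha\in[\al,\au]$ such that $|\tilde\alpha-\alpha|\le C\psi_0$ with
probability at least $1-3\delta$, for all $\zeta\in Z$ and
$F\in\mathcal F(\zeta)$. In the second setting the protocol uses at most half of
the holders, and one bit from each.
\end{lem}

\noindent{\it Proof. Step 1: finitely many labels.}
Let $W=\lceil L^2\rceil$ and $D=\lceil T\rceil$. Draw publicly a uniform shift
$b_0\in\{0,\dots,W-1\}$ and independent uniform colours $g(v)\in\{1,\dots,D\}$,
$v\in\mathbb Z$. Define the \emph{zone} $v(x)$ and the \emph{position} $b(x)$ of
$x>0$ by
\[
\lceil\ln x\rceil+b_0=Wv(x)+b(x),\qquad 0\le b(x)<W .
\]
The label of $x$ is $(g(v(x)),b(x))$. Put $v^*=v(s)$ and $g^*=g(v^*)$. Let $M$
have d.f.\ $F^{\bar m}$, so that it is one observation in the first setting and a
block maximum in the second.

With probability $1-O(1/L)$ the interval $[s,sT^\gamma]$ lies in the zone $v^*$.
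By (\ref{class}), this zone then has $F$-mass at least a known constant
$c_0\in(0,1)$, and all higher zones together have mass at most $2/T$. Under
either $F$ or $F^{\bar m}$, the total mass of the other zones of colour $g^*$ has
expectation at most $1/D$ over the colours. Hence both these masses are at most
$T^{-1/2}$ with probability $1-o(1)$. We fix a shift and colours with all these
properties.

\smallskip
\noindent{\it Step 2: the messages.}
For two observations $X,X'$ from one block, define the score of a colour $g$ by
\[
S(g)=\E\,\one\{g(v(X))=g\}\big(c_0-\one\{v(X')>v(X)\}\big).
\]
We estimate all scores, and we form two independent histograms, that is,
estimates of the law of the label of $M$. In the second setting we use three
teams of $\lfloor n/6\rfloor$ holders and the bits (\ref{rr}).

In the first setting each holder computes, for every colour, the sum of the
variables under the above expectation over $\lfloor m/2\rfloor$ disjoint pairs.
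She also counts the labels in each of two disjoint parts of her block, both of
size at least $m/3$. One observation changes the resulting vector by at most $4$
in the $\ell_1$-norm. She adds independent Laplace noise of scale $4/\eps$ to
every coordinate, which gives (\ref{dp}). The published vectors are summed and
normalized.

By the inequalities of Bernstein and Hoeffding, for $x\ge1$ the error for a given
label of probability $\pi$ is, in the two settings, at most
\begin{equation}\label{hist}
C\sqrt{\pi x/N}+C(\sqrt{nx}+x)/(N\eps)\qquad\mbox{and}\qquad C\sqrt{x/\nu},
\end{equation}
with probability at least $1-4e^{-x}$. For a score the same holds with $\pi=1$.
Taking $x=2L$, we see that all $D$ scores have errors $o(1)$ with probability
$1-o(1)$.

Given $X$, the mean of $c_0-\one\{v(X')>v(X)\}$ is nonpositive if $v(X)<v^*$, and
is at least $c_0-2/T$ if $v(X)=v^*$. Therefore
\[
S(g^*)\ge c_0(c_0-2/T)-T^{-1/2},\qquad S(g)\le2/T\quad(g\ne g^*).
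\]
Thus the colour with the largest estimated score is $g^*$ with probability
$1-o(1)$, and we may argue as if $g^*$ were known.

Let $\pi_b=\Prob(v(M)=v^*,\,b(M)=b)$, and let $\hat\pi_b$ be the entry $(g^*,b)$
of the first histogram. The probability of this label differs from $\pi_b$ by at
most $T^{-1/2}$. By (\ref{hist}), if $C_1$ is large, the inequality
\begin{equation}\label{tol}
|\hat\pi_b-\pi_b|\le\varrho(\pi_b),\qquad\varrho(\pi):=\sigma+\sigma'\sqrt\pi,
\end{equation}
holds with probability at least $1-\delta$ for all $b$ at once when $\ell=\ln L$,
and for any two given values of $b$ when $\ell=1$.

\smallskip
\noindent{\it Step 3: two neighbouring cells determine $\alpha$.}
Put $\Phi(y)=(1-e^{-y}/\bar m)^{\bar m}$ and $\Pi(y,a)=\Phi(y+a)-\Phi(y)$. The
function $e^y\Phi'(y)-1$ and its derivative are bounded in modulus by $e^{-y}$
for $y\ge1$. Consequently, for $y\ge1$ and $a\in[\al,\au]$,
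\[
\ln\Pi(y,a)=-y+\ln(1-e^{-a})+R(y,a),\qquad |R|+|\nabla R|\le Ce^{-y}.
\]
In particular $c_1e^{-y}\le\Pi(y,a)\le e^{-y}$ for a constant $c_1>0$. Consider
\[
\Psi(y,a)=\big(\ln\Pi(y,a),\,\ln\Pi(y+a,a)\big).
\]
Without the terms $R$ this map has a Lipschitz inverse. On
$[\bar y,\infty)\times[\al,\au]$ these terms have Lipschitz constant at most
$Ce^{-\bar y}$. So for a large constant $\bar y$ we have, on this set,
\begin{equation}\label{inv}
|a-a'|\le C\,|\Psi(y,a)-\Psi(y',a')| .
\end{equation}

The points of zone $v^*$ with position $b$ form an interval $(x_b,ex_b]$. Put
$y_b=\alpha\ln(x_b/s)-\ln\bar m$, so that $y_0\le0$ and $y_{b+1}=y_b+\alpha$. By
(\ref{class}), after increasing $\bar y$ if necessary,
\begin{equation}\label{cell}
|\pi_b-\Pi(y_b,\alpha)|\le2A\bar m^{-\zeta}e^{-(1+\zeta)y_b}
\le\Pi(y_b,\alpha)/2\qquad(y_b\ge\bar y).
\end{equation}
Let $y^*$ be the smallest $y\ge\bar y$ with
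$2A\bar m^{-\zeta}e^{-(1+\zeta)y}\le\varrho(c_1e^{-y})$. This inequality remains
true for larger $y$. Either $y^*=\bar y$, or it is an equality at $y^*$, and then
each summand of $\varrho$ is bounded by the left side. In both cases
\begin{equation}\label{rel}
e^{y^*}\varrho(e^{-y^*})=\sigma e^{y^*}+\sigma'e^{y^*/2}\le C\psi_0 .
\end{equation}
Let $b^*$ be the first $b$ with $y_b\ge y^*$; then $y_{b^*}\le y^*+\au$. We have
$y^*\le\ln(1/\sigma)+C$, while the point $sT^\gamma$ of the zone corresponds to
$y=\ln(T/\bar m)\ge\ln(1/\sigma)+L/2$. Hence $b^*$ exists and $b^*\le W-cL$.

For $b\le W-2$ let $I_b$ be the set of $a\in[\al,\au]$ for which there is
$y\ge\bar y$ with
\[
|\hat\pi_{b+l}-\Pi(y+la,a)|\le3\varrho\big(\Pi(y+la,a)\big),\qquad l=0,1 .
\]
Suppose that $b\ge b^*$ and (\ref{tol}) holds for $b$ and $b+1$. Then
$\alpha\in I_b$, by (\ref{cell}) and the choice of $y^*$. If, in addition,
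$b\le b^*+C$, then
\begin{equation}\label{diam}
|a-\alpha|\le C\psi_0\qquad\mbox{for all }a\in I_b .
\end{equation}
Indeed, let $\Pi=\Pi(y_{b+l},\alpha)$, and let $\Pi'=\Pi(y+la,a)$ correspond to
$a\in I_b$. We have $|\Pi'-\Pi|\le3\varrho(\Pi)+3\varrho(\Pi')$ and
$\varrho(\Pi')\le\varrho(\Pi)\max(1,\Pi'/\Pi)$. By (\ref{rel}),
$\varrho(\Pi)/\Pi\le C\psi_0=o(1)$. Therefore $|\ln(\Pi'/\Pi)|\le C\psi_0$, and
(\ref{inv}) gives (\ref{diam}).

\smallskip
\noindent{\it Step 4: the choice of the cell.}
If $Z$ is an interval, take the smallest $b$ for which
$I_b\cap\dots\cap I_{W-2}$ is not empty, and let $\tilde\alpha$ be a point of this
intersection. When (\ref{tol}) holds for all cells, this $b$ is at most $b^*$. So
$\tilde\alpha\in I_{b^*}$, and (\ref{diam}) applies.

If $Z$ is a point, then $y^*$ is known. By (\ref{hist})--(\ref{rel}), with
probability at least $1-\delta$ all entries $(g^*,b)$, $b\ge b^*$, of the second
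histogram have errors at most $C\psi_0e^{-y^*}\ln L=o(e^{-y^*})$. Let $\hat b$ be
the largest position whose entry there is at least $c_1e^{-y^*-\au}/4$. By
(\ref{cell}), $b^*\le\hat b\le b^*+C$. The two histograms are independent, so
(\ref{tol}) holds for $\hat b$ and $\hat b+1$ with probability at least
$1-\delta$. We take $\tilde\alpha\in I_{\hat b}$ and use (\ref{diam}). The lemma
is proved.

\bigskip
\noindent{\it Proof of the upper bound in (\ref{rate1}).}
In the first setting $\psi_0$ is at most a constant times (\ref{rate1}), so Lemma
\ref{pilot} gives the result.

\bigskip
In the second setting $\psi_0\ge\nu^{-1/2}$, and for long blocks we must do
better. We shall transmit the Hill statistic of a block as a phase. Put
$\theta=\ln\gamma$. Call \emph{levels} the integers $j\ge0$ with $4^{j+1}<m$, and
let $J\le L$ be their number. Let $\Gamma_k$ be a sum of $k$ independent standard
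exponential variables. For a level $j$ and $k=4^{j+1}$ define
\[
\phi_j=\E\exp\{\ii2^j\ln(\Gamma_k/k)\},\qquad
z_j=\phi_j^{-1}\,\E\exp\{\ii2^j\ln H_k\}.
\]
Here $H_k$ is computed from one block, and the exponential is read as $0$ if
$H_k=0$. The numbers $\phi_j$ are known. The real and imaginary parts of
$\phi_jz_j$ can be estimated from the bits (\ref{rr}).

\begin{lem}\label{bias}
We have $|\phi_j|\ge5/6$. There is a constant $C_0\ge1$ such that, for
$\zeta\in Z$, $F\in\mathcal F(\zeta)$, $m\ge2$ and all levels $j$,
\[
|z_j-e^{\ii2^j\theta}|\le C_02^j(4^j/m)^\zeta,\qquad
|\E\kappa-p|\le C_0m^{-\zeta}.
\]
\end{lem}

\noindent{\it Proof.}
The variance of $\ln\Gamma_k$ is $\sum_{l\ge k}l^{-2}\le1/(k-1)$. Hence
$|\phi_j|\ge1-4^j/(2(k-1))\ge5/6$.

Let $Q(u)=\inf\{x:1-F(x)\le u\}$. Applying (\ref{class}) at the points
$u(1\pm Cu^\zeta)$, we find a constant $u_0>0$ such that
\[
|\ln Q(u)-\ln s+\gamma\ln u|\le Cu^\zeta,\qquad u\le u_0 .
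\]
Write $M^{(l)}=Q(U_l)$, where $U_1<\dots<U_m$ are uniform order statistics. The
variable $H^*=\gamma k^{-1}\sum_{l\le k}\ln(U_{k+1}/U_l)$ is distributed as
$\gamma\Gamma_k/k$ and is independent of $U_{k+1}$. If $U_{k+1}\le u_0$, then
$|H_k-H^*|\le CU_{k+1}^\zeta$. For a positive integer $r$ we have
$\E U_{k+1}^r\le((k+r)/m)^r$. So, by the inequalities of Jensen and Markov, both
$\E U_{k+1}^\zeta$ and $\Prob(U_{k+1}>u_0)$ are at most $C(k/m)^\zeta$. The first
bound now follows from
\[
|e^{\ii2^j\ln H_k}-e^{\ii2^j\ln H^*}|\le4\cdot2^j|H_k-H^*|/H^*
\]
and $\E(k/\Gamma_k)\le4/3$ for $k\ge4$. For the second take $k=1$, and note that
$\kappa=e^{-H_1}$ and $\E e^{-H^*}=p$. The lemma is proved.

\bigskip
Given a real number $\vartheta_{-1}$ and nonzero complex numbers $w_0,w_1,\dots$,
let $\vartheta_j$ be the solution of $e^{\ii2^j\vartheta}=w_j/|w_j|$ nearest to
$\vartheta_{j-1}$. We call $(\vartheta_j)$ the \emph{unwrapping} of $(w_j)$ from
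$\vartheta_{-1}$.

\begin{lem}\label{unwrap}
Let the real numbers $x_{-1},\dots,x_h$ satisfy $|\vartheta_{-1}-x_{-1}|\le1/2$,
and let $|x_j-x_{j-1}|\le2^{-j}$ and $|w_j-e^{\ii2^jx_j}|\le1/5$ for
$0\le j\le h$. Then $|\vartheta_j-x_j|\le2^{1-j}|w_j-e^{\ii2^jx_j}|$ for
$0\le j\le h$.
\end{lem}

\noindent{\it Proof.}
The $j$th equation has a solution within the stated distance of $x_j$. By
induction, this solution is within $2^{-j}(2/5+1+4/5)<2^{-j}\pi$ of
$\vartheta_{j-1}$, so it is the nearest one. The lemma is proved.

\bigskip
We must decide at which level to stop. Condition on the outcome of Lemma
\ref{pilot}, and put $\tilde\theta=-\ln\tilde\alpha$,
$z_{-1}=e^{\ii\tilde\theta/2}$ and
\[
d_j=|z_j-z_{j-1}^2|+\big||z_j|-1\big|,\qquad 0\le j<J .
\]
Let $\tau=C_2\sqrt{\lambda/\nu}$ with a large constant $C_2$; then $\tau=o(1)$.
Denote by $j(x)$ the largest $j\in\{-1,\dots,J-1\}$ such that
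$d_0,\dots,d_j\le x$.

\begin{lem}\label{select}
Let $Z$ be an interval. Using $t$ rounds and one bit from each of at most $n/4$
holders, one can find $\hat\jmath$ such that $j(\tau)\le\hat\jmath\le j(3\tau)$
with probability at least $1-2\delta$. The messages of the first round do not
depend on $\tilde\theta$.
\end{lem}

\noindent{\it Proof.}
Let $f_1=\ln_tL$ and $f_{r+1}=e^{f_r}$, so that $\sum_{r\ge2}1/f_r<1$. Since
$|z_j|\le6/5$, the bits of $Cf_r/(\eps\tau)^2$ new holders estimate $d_j$ with
error less than $\tau$, except with probability
$\delta e^{-3f_r}=\delta f_{r+1}^{-3}$. This is the test of level $j$ in round
$r$, and the level \emph{passes} if the estimate is at most $2\tau$. The number
$\tilde\theta$ is needed only to evaluate the bits.

In the first round we test all levels. In round $r\ge2$ we test the lowest
$\lfloor J/f_r^2\rfloor$ levels which have not yet passed, or all of them if
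there are fewer. The tests stop after finitely many rounds. If $t<\infty$, they
stop after at most $t$ rounds, because $f_{t+1}\ge L$. The number of holders used
is at most
\[
\frac{C}{(\eps\tau)^2}\Big(Jf_1+\sum_{r\ge2}\frac J{f_r}\Big)
\le\frac{C\lambda}{(\eps\tau)^2}\le\frac n4
\]
for large $C_2$. Let $\hat\jmath+1$ be the lowest level which never passed, or
$J$ if all passed.

The lowest level with $d_j>3\tau$, if there is one, passes in some round with
probability at most $\sum_r\delta f_{r+1}^{-3}\le\delta$. If it does not pass,
then $\hat\jmath\le j(3\tau)$.

Next suppose that all remaining levels $j\le j(\tau)$ are tested in round $r$, as
is the case for $r=1$. By Markov's inequality, more than $J/f_{r+1}^2$ of them
fail with conditional probability at most $\delta/f_{r+1}$. Otherwise all those
which failed are tested in round $r+1$, since they are the lowest remaining
levels. Eventually $J/f_{r+1}^2<1$. Summing over $r$, we see that all levels
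$j\le j(\tau)$ pass with probability at least $1-\delta$. The lemma is proved.

\bigskip
\noindent{\it Proof of the upper bound in (\ref{rate2}).}
Half of the holders produce $\tilde\alpha$ in the first round, and we work on the
event $|\tilde\theta-\theta|\le C\psi_0$. In the same round a quarter of the
holders, divided equally among the levels, produce estimates $\hat z_j$ of all
$z_j$. We have $\max_j|\hat z_j-z_j|\le1/10$ with probability at least
$1-CLe^{-c\nu/L}=1-o(1)$. Let $(\hat\theta_j)$ and $(\theta_j)$ be the
unwrappings of $(\hat z_j)$ and $(z_j)$ from $\tilde\theta$.

Let $Z$ be an interval. The last quarter of the holders gives $\hat\jmath$ by
Lemma \ref{select}, and we put $\hat\alpha=\exp(-\hat\theta_{\hat\jmath})$. The
index $\hat\jmath$ is independent of the $\hat z_j$. So, except with probability
$\delta$, either $\hat\jmath=-1$ or
$|\hat z_{\hat\jmath}-z_{\hat\jmath}|\le C\sqrt{L/\nu}\le C\tau$. Assume that all
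these events occur. For $0\le j\le\hat\jmath$ we have $d_j\le3\tau$, whence
\[
|\theta_j-\theta_{j-1}|\le C\tau2^{-j},\qquad
|z_j-e^{\ii2^j\theta_j}|\le3\tau .
\]
Apply Lemma \ref{unwrap} with $x_j=\theta_j$, $w_j=\hat z_j$, and sum the
geometric series. This gives
\begin{equation}\label{drift}
|\hat\theta_{\hat\jmath}-\theta_j|\le C\tau2^{-j},\qquad -1\le j\le\hat\jmath .
\end{equation}

Suppose first that $C_0m^{-\zeta}>\tau/10$. Then
$\sigma\le C\tau\le C(\tau^2/m)^{\zeta/(1+2\zeta)}$, and (\ref{drift}) with
$j=-1$ yields
\begin{equation}\label{final}
|\hat\theta_{\hat\jmath}-\theta|
\le C(\sigma/m)^{\zeta/(1+\zeta)}+C(\tau^2/m)^{\zeta/(1+2\zeta)} .
\end{equation}

Now suppose that $C_0m^{-\zeta}\le\tau/10$. Since $\sigma=o(\tau)$, we have
$\psi_0=o(\tau)$, and so $|\tilde\theta-\theta|\le\tau/10$. Let $j^*\ge0$ be the
largest integer with $C_02^j(4^j/m)^\zeta\le\tau/10$. It is a level, because
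$\tau=o(1)$. By Lemma \ref{bias}, $|z_j-e^{\ii2^j\theta}|\le\tau/10$ for
$-1\le j\le j^*$. It follows that $d_0,\dots,d_{j^*}\le\tau$, and hence
$\hat\jmath\ge j^*$. Lemma \ref{unwrap} with $x_j=\theta$, $w_j=z_j$ gives
$|\theta_{j^*}-\theta|\le\tau2^{-j^*}$. By maximality of $j^*$ we have
$\tau2^{-j^*}\le C(\tau^2/m)^{\zeta/(1+2\zeta)}$. Thus (\ref{drift}) with
$j=j^*$ again yields (\ref{final}), whose right side has the order (\ref{rate2}).

If $Z$ is a point, we know which of the two cases occurs. In the first case take
$\hat\jmath=-1$. In the second take $\hat\jmath=j^*$, and replace $\hat z_{j^*}$
by an estimate from the whole last quarter of the holders. Its error is at most
$C\tau$ with probability at least $1-\delta$. Since $\psi_0=o(1)$, Lemma
\ref{unwrap} applies with $x_j=\theta$, $w_j=\hat z_j$, and gives
$|\hat\theta_{j^*}-\theta|\le C\tau2^{-j^*}$. In both cases we obtain
(\ref{final}) in one round.

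\bigskip
We turn to the lower bounds. Let $F_0,\dots,F_K$ be mutually absolutely
continuous laws, and let $G_j=F_j^{\otimes m}$. Let $P_j$ be the joint law of the
public variables and the transcript under $F_j$, with expectation $\E_j$. Write
$\KL$ for the Kullback--Leibler divergence. Let $k_{rj}$ be the divergence of
$P_j$ from $P_0$ for the messages of round $r$, conditionally on the public
variables and the earlier rounds.

\begin{lem}\label{info}
Let $\eps\le1$.

{\rm(a)} Suppose that the protocol is record-private, and that the total
variation distance between $F_j$ and $F_0$ is at most $x/(2m\eps)$. Then
$\KL(P_j\|P_0)\le n\min(x,x^2)$.

{\rm(b)} Suppose that the protocol is block-private. Let $\Theta$ be the largest
eigenvalue of the Gram matrix of the functions
$\Lambda_j=\mathrm dG_j/\mathrm dG_0-1$, $1\le j\le K$, in $L^2(G_0)$. Then
\[
\sum_{j=1}^K\KL(P_0\|P_j)\le C\nu\Theta,\qquad
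\sum_{j=1}^Kk_{rj}\le C\nu\Theta\quad\mbox{a.s.\ for every }r .
\]
\end{lem}

\noindent{\it Proof.}
Condition on the public variables. The density of a transcript $\omega$ under
$F_j$ is $\prod_i\int p_i(\omega,V)\dd G_j(V)$. Hence its likelihood ratio is
$\prod_i(1+u_{ij})$, where
\[
1+u_{ij}(\omega)=\int p_i(\omega,V)\dd G_j(V)\Big/\int p_i(\omega,V)\dd G_0(V).
\]
The measure $(1+u_{ij})P_0$ is the law of the transcript when only the $i$th
block has law $G_j$ and the others have law $G_0$. Therefore $\E_0u_{ij}=0$, and
in the same way $\E_j(1+u_{ij})^{-1}=1$.

(a) Change the law of one coordinate of $V$ from $F_0$ to $F_j$, or back. By
(\ref{dp}), the integral of $p_i$ is multiplied by at most
$1+(e^\eps-1)x/(2m\eps)\le e^{x/m}$. Thus $w=\ln(1+u_{ij})$ satisfies $|w|\le x$.
If $x\le1$, then also $\E_jw=\E_j(e^{-w}-1+w)\le x^2$. It remains to sum over
$i$.

(b) The function $\chi_i=p_i/\int p_i\dd G_0-1$ of $V$ is bounded in modulus by
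$2\eps$, and $u_{ij}=\int\chi_i\Lambda_j\dd G_0$. So, for every partial or
complete transcript,
\begin{equation}\label{bessel}
\sum_ju_{ij}^2\le4\eps^2\Theta,\qquad e^{-1}\le1+u_{ij}\le e .
\end{equation}
The first inequality in (b) follows from
\[
\KL(P_0\|P_j)=\sum_i\E_0\big(u_{ij}-\ln(1+u_{ij})\big)\le C\sum_i\E_0u_{ij}^2 .
\]
Let $\omega'$ and $\omega$ be the transcripts of $r-1$ and $r$ rounds. By the
product form of the density, the messages of round $r$ are independent given
$\omega'$, under every $P_j$. The $i$th of them has likelihood ratio
$(1+u_{ij}(\omega))/(1+u_{ij}(\omega'))$. Bounding each divergence by the
$\chi^2$-divergence, we get
\[
k_{rj}\le e^2\sum_i\E_0\big((u_{ij}(\omega)-u_{ij}(\omega'))^2\mid\omega'\big),
\]
and (\ref{bessel}) gives the second inequality. The lemma is proved.

\bigskip
\noindent{\it Proof of the lower bounds in (\ref{rate1}) and (\ref{rate2}).}
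Each rate is the maximum of two terms of the form
$\psi(\zeta)=y^{\zeta/(1+d\zeta)}$, one with $d=1$ and one with $d=2$. In all
four terms $\ln(1/y)\ge cL$. The logarithm of the ratio of the two terms changes
sign at most once for $\zeta>0$. So, if $Z$ is an interval, one term is the
larger on a whole half of $Z$. It is therefore enough to prove the lower bound
for each term separately, with $Z$ replaced by either half.

If $Z$ is a point $\zeta_1$, let $K=1$. Otherwise choose $\zeta_1<\dots<\zeta_K$
in $Z$ with $\psi(\zeta_{j+1})=\psi(\zeta_j)/3$ and $K\ge cL$. Let $a\in(0,1)$ be
a small constant; the constants $c,C$ below do not depend on it. Put
\[
q_j=y^{1/(1+d\zeta_j)},\qquad \Delta_j=aq_j^{\zeta_j}=a\psi(\zeta_j),
\]
so that $q_j\Delta_j^d=a^dy$ and $q_{j+1}=3^dq_j$. Let $F_0$ be the Pareto law
under which $X^{-\al}$ is uniform on $(0,1)$. Let $F_j$ be the law under which
$X^{-\al}$ has density $1+h_j$ on $(0,1)$, where
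\[
h_j(u)=\big((1+\Delta_j)(u/q_j)^{\Delta_j}-1\big)\one\{u\le q_j\}.
\]
The tail index of $F_j$ is $\alpha=\al(1+\Delta_j)$, and its scale is given by
$s^\alpha=q_j^{-\Delta_j}$. The left side of (\ref{class}) vanishes for
$u\le q_j$. For $u>q_j$ it equals
\[
u\big(1-(q_j/u)^{\Delta_j/(1+\Delta_j)}\big)\le u\Delta_j\ln(u/q_j)
\le au^{1+\zeta_j}/\zeta_j .
\]
Hence $F_j\in\mathcal F(\zeta_j)$ for small $a$, while $F_0$ belongs to all the
classes. Direct calculation gives
\begin{equation}\label{h}
\int h_j^2\le q_j\Delta_j^2,\qquad\int|h_j|\le q_j\Delta_j,\qquad
|h_j(u)|\le\Delta_j\Big(1+\ln\frac{q_j}u\Big)\quad(u\le q_j).
\end{equation}

Assume that $\mathcal R(a\al\psi/3)<1/3$. Then, for some protocol and estimator,
the disjoint events
\[
\Omega_0=\{|\hat\alpha/\al-1|\le\Delta_K/3\},\qquad
\Omega_j=\{|\hat\alpha/\al-1-\Delta_j|\le\Delta_j/3\}\quad(1\le j\le K)
\]
satisfy $P_j(\Omega_j)\ge2/3$ for $0\le j\le K$. Some $j\ge1$ has
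$P_0(\Omega_j)\le1/(3K)$, and for this $j$
\begin{equation}\label{fano}
\KL(P_j\|P_0)\ge\tfrac23\ln(3K)-\ln2\ge c\ell .
\end{equation}
We show that for small $a$ each term leads to a contradiction.

For the second term of (\ref{rate1}) we have $d=2$ and $y=\ell/N$. The messages
cannot increase the divergence between the samples, so
$\KL(P_j\|P_0)\le Nq_j\Delta_j^2=a^2\ell$. This contradicts (\ref{fano}).

For the first term of (\ref{rate1}) we have $d=1$ and
$y=\max(\sqrt{n\ell},\ell)/(N\eps)$. By (\ref{h}), Lemma \ref{info}(a) applies
with $x=2a\max(\sqrt{\ell/n},\ell/n)$. It gives $\KL(P_j\|P_0)\le4a\ell$, again
contradicting (\ref{fano}). This also covers the first term of (\ref{rate2}),
since there $\ell\le n$ and block privacy implies record privacy.

There remains the second term of (\ref{rate2}), with $d=2$ and
$y=\lambda/(\nu m)$. For $j\le k$, the Cauchy--Schwarz inequality on $(0,q_j)$
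and (\ref{h}) give
\[
\Big|\int h_jh_k\Big|\le q_j\Delta_j\Delta_k\Big(3+\ln\frac{q_k}{q_j}\Big)
=a^2y\,3^{j-k}\big(3+(k-j)\ln9\big).
\]
The Gram matrix has the entries $(1+\int h_jh_k)^m-1$, and $my=o(1)$. Bounding
its row sums, we obtain $\Theta\le Ca^2my$, that is,
\begin{equation}\label{gram}
\nu\Theta\le Ca^2\lambda .
\end{equation}
By Pinsker's inequality, $\KL(P_0\|P_j)\ge2/9$ for every $j\ge1$. So Lemma
\ref{info}(b) gives $K\le Ca^2\lambda$. For small $a$ this is impossible if $Z$
is a point. It is also impossible if $Z$ is an interval and $\ln_tL$ is below a
fixed constant, in particular if $t=\infty$.

We may thus assume that $Z$ is an interval, $t<\infty$, and $\ln_tL$ exceeds a
large constant. Since $K\ge cL$ and $\ln_1$ is nondecreasing and $1$-Lipschitz, we
have $\ln_tK\ge\ln_tL-C\ge\max(32,\frac12\ln_tL)$. Put $b=(\ln_tK)/32\ge1$. For
small $a$, Lemma \ref{info}(b) and (\ref{gram}) give $\sum_jk_{rj}\le bK$ for all
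$r$. We shall deduce that, for a typical $j$, one round can raise the likelihood
ratio by only one exponentiation.

Let $R_{rj}$ be the likelihood ratio of $P_j$ to $P_0$ after $r$ rounds, with
$R_{0j}=1$. Define
\[
B_0=1,\qquad x_r=2^{r+3}bB_{r-1},\qquad B_r=B_{r-1}e^{x_r}.
\]
Under $P_j$, the conditional mean of the positive part of
$\ln(R_{rj}/R_{r-1,j})$ is at most $k_{rj}+1$, because $-x\ln x\le1$. By Markov's
inequality and a change of measure,
\begin{align*}
\frac1K\sum_jP_j(R_{r-1,j}\le B_{r-1},\,R_{rj}>B_r)
&\le\frac1{Kx_r}\sum_j\E_j(k_{rj}+1)\one\{R_{r-1,j}\le B_{r-1}\}\\
&\le\frac{bB_{r-1}+1}{x_r}\le2^{-r-2}.
\end{align*}
Summing over $r$ and using that the $\Omega_j$ are disjoint, we get
\[
\frac23\le\frac1K\sum_{j=1}^KP_j(\Omega_j)
\le\frac14+\frac{B_t}K\sum_{j=1}^KP_0(\Omega_j)\le\frac14+\frac{B_t}K .
\]
On the other hand, the numbers $D_r=2^{r+5}bB_r\ge32$ satisfy $D_0=\ln_tK$ and
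$D_r=2D_{r-1}e^{D_{r-1}/2}\le e^{D_{r-1}}$. Hence $D_t\le K$ and $B_t\le K/64$, a
contradiction. Theorems \ref{thm1} and \ref{thm2} are proved.

\bigskip
\noindent{\it Proof of Theorem \ref{thm3}.}
For positive integers $a,b$, let $G_a$ be the Pareto law on $[a,\infty)$ with
index $\al$, and $G_b'$ the Pareto law on $[b,\infty)$ with index $\au$. Put
$F_{ab}=(G_a+G_b')/2$. Let $\Omega=\{\hat\alpha>(\al+\au)/2\}$, and let
$\varphi(a,b)$ be its probability under $F_{ab}$.

Let $P$ be the law of the public variables and the transcript when all
observations equal $1$. For data $x_1,\dots,x_n$, the density with respect to $P$
is $\prod_i\rho_i(\omega,x_i)$, where
$\rho_i(\omega,x)=p_i(\omega,x)/p_i(\omega,1)\le e^\eps$. For
$S\subset\{1,\dots,n\}$ put
\[
f_a(\omega,S)=\one_\Omega(\omega)\prod_{i\in S}\int\rho_i\dd G_a,\qquad
g_b(\omega,S)=\prod_{i\notin S}\int\rho_i\dd G_b' .
\]
Expanding the product of the mixtures shows that
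$\varphi(a,b)=\langle f_a,g_b\rangle$ in the space $L^2$ of the product of $P$
and the uniform law of $S$. Both sequences are bounded. Along subsequences they
converge weakly to some $f$ and $g$, and along these subsequences
\[
\lim_a\lim_b\varphi(a,b)=\langle f,g\rangle=\lim_b\lim_a\varphi(a,b).
\]

Fix $a$ and let $b\to\infty$. Replacing $G_a$ by its conditional law on $[a,b)$
changes $F_{ab}$, and hence $\varphi(a,b)$, by a quantity tending to zero. The new
law has the tail $\frac12(x/b)^{-\au}$ for $x\ge b$. So it belongs to
$\mathcal F(\zeta)$ and has index $\au$. Therefore the supremum in (\ref{imposs})
is at least $1-\langle f,g\rangle$. Exchanging the roles of $a$ and $b$ shows that
it is at least $\langle f,g\rangle$. This proves (\ref{imposs}).

Now let $s\in[1,2]$. With probability $1-O(1/L)$ the interval $[1,2T^\gamma]$
lies in one zone, so $g^*=g(v(1))$ is known without the scores. The rest of the
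proof of Lemma \ref{pilot} in the second setting is valid for $m=1$ and gives the
upper bound. The proof of the lower bound for the first term of (\ref{rate2}) is
also valid for $m=1$. Its alternatives have
$0\le\ln s\le\Delta_j\ln(1/q_j)/\al\le a/(\al\zeta_j)$, so $s\in[1,2]$ for small
$a$. The theorem is proved.

\section{Comparison of estimators}

Consider first the central model, with $\zeta$ known. A single observation can
change the Hill estimator by an arbitrary amount, so noise of a fixed size does
not make it private. The DPR estimator with blocks of length $k$ changes by at
most $2k/N$. It becomes private after adding Laplace noise of scale $2k/(N\eps)$.
By Lemma \ref{bias}, its root mean squared error is then at most
\[
C\big(k^{-\zeta}+\sqrt{k/N}+k/(N\eps)\big).
\]
For $k$ of order $\min\{N^{1/(1+2\zeta)},(N\eps)^{1/(1+\zeta)}\}$ this is the
rate (\ref{rate1}) with $n=1$. Thus the DPR estimator with added noise is rate
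optimal among all private estimators, and it needs no information about the
scale.

Under block privacy the simplest protocol applies (\ref{rr}) to $w=\kappa$. It
estimates $p$ with root mean squared error at most $C(m^{-\zeta}+\nu^{-1/2})$.
For known $\zeta$ the two terms of (\ref{rate2}) are weighted geometric means of
these two numbers:
\[
(m^{-\zeta})^{\frac1{1+\zeta}}(\nu^{-1/2})^{\frac\zeta{1+\zeta}}
\qquad\mbox{and}\qquad
(m^{-\zeta})^{\frac1{1+2\zeta}}(\nu^{-1/2})^{\frac{2\zeta}{1+2\zeta}} .
\]
So this protocol is rate optimal when $m$ is of order $\nu^{1/(2\zeta)}$. For
much shorter or much longer blocks, the optimal rate is of smaller order than its
bound. The gain comes from exceptionally large block maxima in the first case, and
from the block statistics of Qi, sent as phases, in the second.

Finally, let $\eps$ be fixed, let $m\ge2$ be of order $N^\mu$ with $0\le\mu<1$,
and let $\zeta$ be unknown. For short blocks, $\mu<1/(1+2\zeta)$, both theorems
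give a rate $(\Lambda/(Nm))^{\zeta/(2+2\zeta)}$. For long blocks,
$\mu>1/(1+2\zeta)$, they give $(\Lambda/N)^{\zeta/(1+2\zeta)}$. The cost of
adaptation $\Lambda$ has the following order.
\begin{center}
\begin{tabular}{l|c|c}
 & short blocks & long blocks\\ \hline
record privacy, any number of rounds & $\ln\ln N$ & $\ln\ln N$\\
block privacy, one round & $\ln\ln N$ & $\ln N\,\ln\ln N$\\
block privacy, two rounds & $\ln\ln N$ & $\ln N\,\ln\ln\ln N$\\
block privacy, unlimited rounds & $\ln\ln N$ & $\ln N$
\end{tabular}
\end{center}
With long blocks, record privacy thus permits the non-private adaptive rate of
Carpentier and Kim, and block privacy does not. These comparisons concern orders
of magnitude. We have not determined the best constants, nor the rates for
approximate differential privacy or for $\eps\to\infty$.

\section*{References}
\begin{description}
\itemsep -.04cm

\item{\sc Acharya, J., C.L. Canonne, Z. Sun and H. Tyagi} (2023), Unified lower
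bounds for interactive high-dimensional estimation under information constraints,
{\em Proc. NeurIPS}.

\item{\sc Acharya, J., Y. Liu and Z. Sun} (2023), Discrete distribution
estimation under user-level local differential privacy, {\em Proc. AISTATS}.

\item{\sc Agarwal, A., S. Agarwal, S. Assadi and S. Khanna} (2017), Learning with
limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from
pairwise comparisons, {\em Proc. COLT}.

\item{\sc Bassily, R. and A. Smith} (2015), Local, private, efficient protocols
for succinct histograms, {\em Proc. STOC}.

\item{\sc Cai, T.T., A. Chakraborty and L. Vuursteen} (2024), Optimal federated
learning for nonparametric regression with heterogeneous distributed differential
privacy constraints, {\em preprint}.

\item{\sc Cai, T.T., A. Chakraborty and L. Vuursteen} (2025), The cost of
adaptation under differential privacy: optimal adaptive federated density
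estimation, {\em preprint}.

\item{\sc Carpentier, A. and A.K.H. Kim} (2015), Adaptive and minimax optimal
estimation of the tail coefficient, {\em Statist. Sinica}, 25, 1133--1144.

\item{\sc Davydov, Yu., V. Paulauskas and A. Ra\v ckauskas} (2000), More on
$P$-stable convex sets in Banach spaces, {\em J. Theoret. Probab.}, 13, 39--64.

\item{\sc Duchi, J.C., M.I. Jordan and M.J. Wainwright} (2018), Minimax optimal
procedures for locally private estimation, {\em J. Amer. Statist. Assoc.}, 113,
182--201.

\item{\sc Dwork, C., F. McSherry, K. Nissim and A. Smith} (2006), Calibrating
noise to sensitivity in private data analysis, {\em Proc. TCC}.

\item{\sc Goldenshluger, A. and A. Nemirovski} (1997), On spatially adaptive
estimation of nonparametric regression, {\em Math. Methods Statist.}, 6,
135--170.

\item{\sc Grothendieck, A.} (1952), Crit\`eres de compacit\'e dans les espaces
fonctionnels g\'en\'eraux, {\em Amer. J. Math.}, 74, 168--186.

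\item{\sc Hall, P. and A.H. Welsh} (1984), Best attainable rates of convergence
for estimates of parameters of regular variation, {\em Ann. Statist.}, 12,
1079--1084.

\item{\sc Hill, B.M.} (1975), A simple general approach to inference about the
tail of a distribution, {\em Ann. Statist.}, 3, 1163--1174.

\item{\sc Joseph, M., J. Mao, S. Neel and A. Roth} (2019), The role of
interactivity in local differential privacy, {\em Proc. FOCS}.

\item{\sc Karwa, V. and S. Vadhan} (2018), Finite sample differentially private
confidence intervals, {\em Proc. ITCS}.

\item{\sc Kent, A., T.B. Berrett and Y. Yu} (2024), Rate optimality and phase
transition for user-level local differential privacy, {\em preprint}.

\item{\sc Kitaev, A.Yu.} (1995), Quantum measurements and the Abelian stabilizer
problem, arXiv:quant-ph/9511026.

\item{\sc Lepski, O.V.} (1990), On a problem of adaptive estimation in Gaussian
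white noise, {\em Theory Probab. Appl.}, 35, 454--466.

\item{\sc Mahpud, B. and O. Sheffet} (2025), Differentially private learning of
exponential distributions: simple algorithms and tight bounds, arXiv:2510.00790.

\item{\sc McMillan, A., A. Smith and J. Ullman} (2022), Instance-optimal
differentially private estimation, arXiv:2210.15819.

\item{\sc Paulauskas, V.} (2003), A new estimator for a tail index, {\em Acta
Appl. Math.}, 79, 55--67.

\item{\sc Paulauskas, V. and M. Vai\v ciulis} (2011), Once more on comparison of
tail index estimators, arXiv:1104.1242.

\item{\em Perturbation-based inference for extreme value index} (2025),
arXiv:2512.08258.

\item{\sc Qi, Y.} (2010), On the tail index of a heavy tailed distribution,
{\em Ann. Inst. Statist. Math.}, 62, 277--298.

\item{\sc Rohde, A. and L. Steinberger} (2020), Geometrizing rates of convergence
under local differential privacy constraints, {\em Ann. Statist.}, 48,
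2646--2670.

\item{\sc Warner, S.L.} (1965), Randomized response: a survey technique for
eliminating evasive answer bias, {\em J. Amer. Statist. Assoc.}, 60, 63--69.

\end{description}
\end{document}
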